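# Variance-Normalized Optimizers Escape Local Minima in Quasi-Polynomial Time and Select Them by Width

Claude

*Autonomous unpublished manuscript*

## Abstract

MVN-Grad and AdaBelief divide by a running standard deviation of the gradient. MVN-Grad is known to have a bounded response to an isolated large gradient. We ask what happens when consecutive gradients are instead unusually *similar*, and show that such coincidences control the long-run behavior of both methods.

For a class of noise laws that includes Gaussian and Cauchy noise, the normalized gradient has log-normal tails. When the stabilizer is small relative to the step size $\eta$, a local minimum is left after $\exp\big((1+o(1))\log^2(1/\eta)/\log(1/\beta_2)\big)$ steps. We determine this time up to a factor $\eta^{o(1)}$, in every dimension. It depends on the width of the well along the coordinate axes, and not on its depth, its curvature or the noise level. We also determine the long-run occupation of each minimum. In a double well the iterates concentrate in the wider well, however much deeper the other one is.

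## 1 Introduction

Adam [1] and LaProp [2] normalize by the uncentered second moment of the gradient. AdaBelief [3] uses a variance estimate. MVN-Grad, due to Patitucci and Mokhtari [4], keeps this estimate and applies momentum after normalizing. A central argument for that design is robustness: by [4, Section 3.2], a spike of any size has a bounded effect, provided it is at least twice the running mean.

The proviso excludes gradients that are close to the running mean. A run of such gradients shrinks the denominator and leaves the numerator unchanged, and ordinary noise produces such runs by chance. How often do they carry the iterate out of a minimum, and which minima do they favor?

Existing theory offers two pictures. Under light-tailed noise, SGD follows the Arrhenius law: escape takes $e^{\Theta(1/\eta)}$ steps, with an exponent set by the barrier [5, 6]. Under power-law noise, escape takes polynomially many steps and depends on width [7, 8]. Narrow minima can then be eliminated, by injecting heavy-tailed noise and clipping it [9, 10]. Variance normalization fits neither picture.

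**Contributions.** All results concern the discrete algorithms and hold for every fixed $\beta_1,\beta_2\in(0,1)$.

- **Log-normal updates.** We find the tail of the normalized gradient. The noise law enters through a single scale-free number (Theorem 3.1).
- **A sharp escape law.** We give three terms in the expansion of the logarithm of the exit time (Theorem 3.2). One consequence is that Cauchy noise escapes more slowly than Gaussian noise.
- **Selection by width.** We compute the exponent of the long-run fraction of time spent at each minimum (Theorem 3.3). Narrow minima are eliminated even under Gaussian noise, with no injection or clipping.
- **Fixed stabilizers.** Under power-law noise, escape stays quasi-polynomial for every fixed stabilizer (Theorem 3.4). Clipping the normalized gradient removes the effect (Proposition 3.5).

**Additional related work.** To our knowledge, these are the first escape and selection laws for variance-normalized methods. Appendix A reviews the closest results and the ideas we borrow.

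## 2 Algorithms and Noise Model

All operations are coordinate-wise. Starting from $m_0=s_0=u_0=0$, set
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad s_t=\beta_2s_{t-1}+(1-\beta_2)(g_t-m_t)^2+\varepsilon_s,\qquad z_t=\frac{g_t}{\sqrt{s_t}+\varepsilon}.
$$
MVN-Grad uses $u_t=\beta_1u_{t-1}+(1-\beta_1)z_t$ and $x_t=x_{t-1}-\eta u_t$. AdaBelief uses $x_t=x_{t-1}-\eta m_t/(\sqrt{s_t}+\varepsilon)$. LaProp is MVN-Grad with $s_t$ replaced by $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$. As in the analysis of [4], bias corrections are omitted.

**Assumption 2.1.** The function $F\in C^2(\mathbb R^d)$ has a Lipschitz gradient with $\|\nabla F\|\le G$, and
$$g_{t,i}=\partial_iF(x_{t-1})+\sigma_i(x_{t-1})\,\xi_{t,i}.$$
The $\sigma_i$ are $C^1$, Lipschitz, bounded, and bounded away from zero. The $\xi_{t,i}$ are i.i.d. with an even, continuous, positive density $p$. For some $\alpha>0$, $p(v)\le C(1+|v|)^{-1-\alpha}$.

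This assumption is in force throughout. We let $\eta\to0$ with $F,\sigma,p,\beta_1,\beta_2,x_0$ fixed. Except in Theorem 3.4, we take
$$\varepsilon_s=0,\qquad 0\le\varepsilon=o(\eta).$$
For scale, the OpenWebText runs in [4] use $\varepsilon_s=0$ and $\eta=10^{-4}$, and the customary $\varepsilon$ is $10^{-8}$.

**The mean flow.** Let $(\xi^\circ,m^\circ,s^\circ)$ be the stationary value of $(g_t,m_t,s_t)$ when the $g_t$ are i.i.d. with density $p$ and $\varepsilon_s=0$. We will see that $\chi=\mathbb E(s^\circ)^{-1/2}$ is finite. Over $O(1/\eta)$ steps, both variance-normalized methods follow the flow $\varphi_t$ of
$$\dot x=-h(x),\qquad h_i(x)=\chi\,\partial_iF(x)/\sigma_i(x).$$
The function $F$ decreases strictly along its nonconstant orbits.

## 3 Theoretical Guarantees

Write
$$\ell=\log\frac1\eta,\qquad \rho=\beta_2^{-1/2},\qquad\gamma=\log\rho,\qquad\lambda=\beta_1\sqrt{1-\beta_2},$$
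and define
$$
\vartheta=\max_{v>0}v\,p(v),\qquad\kappa=\frac\lambda\vartheta\sqrt{\frac{\rho}{2\pi e\gamma}},\qquad\Lambda(r)=\frac{\log^2\!\big(\kappa r\sqrt{\log r}\big)}{\log(1/\beta_2)}.
$$
The number $\vartheta$ does not change when the noise is rescaled. It equals $(2\pi e)^{-1/2}$ for Gaussian noise and $(2\pi)^{-1}$ for Cauchy noise.

### 3.1 Tails of the normalized gradient

**Theorem 3.1.** The stationary normalized gradient $z^\circ=\xi^\circ/\sqrt{s^\circ}$ satisfies
$$-\log\mathbb P(|z^\circ|>r)=\Lambda(r)+o(\log r)\qquad(r\to\infty).$$

Thus $z^\circ$ has every polynomial moment and no exponential moment, whether the noise is Gaussian or has no mean. LaProp's normalized gradient, in contrast, is bounded by $(1-\beta_2)^{-1/2}$.

### 3.2 Escape from a local minimum

Let $x^\star$ be a nondegenerate local minimum. Let $D$ be a bounded open neighborhood of $x^\star$ that is forward invariant under $\varphi$, with every point of $\overline D$ flowing to $x^\star$. Its *axis width* is
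$$W=\inf\{|w|:\ x^\star+we_i\notin D\text{ for some }i\}.$$
We exclude tangencies by assuming that $W$ is unchanged when $D$ is replaced by $\overline D$. Let $\tau_D=\min\{t:x_t\notin D\}$.

**Theorem 3.2.** For MVN-Grad and AdaBelief started at any $x_0\in D$,
$$
\log\tau_D=\frac{\ell^2+\ell\log\ell+2\ell\log\!\big(\kappa(1-\sqrt{\beta_2})W\big)}{\log(1/\beta_2)}+o_{\mathbb P}(\ell).
$$

The leading term has a simple origin. A step of order one needs $\sqrt{s_t}$ to be of order $\eta$. This requires the deviation $|g-m|$ taken $k$ steps earlier to be $O(\eta\rho^k)$, for every $k\le\ell/\gamma$. The product of these probabilities is about $e^{-\ell^2/(2\gamma)}$. Almost all of the distance is covered in the last few steps of the run, so the height of the barrier affects only the error term.

By the formula for $\kappa$, replacing Gaussian noise by Cauchy noise *multiplies* the exit time by $\eta^{-\log(2\pi/e)/\log(1/\beta_2)+o_{\mathbb P}(1)}$.

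### 3.3 Selection among minima

Say that $x$ *reaches* $y$ if, for every $\delta>0$, there is a chain $x=y_0,\dots,y_n=y$ with $n\ge1$ and $\|y_{j+1}-\varphi_1(y_j)\|\le\delta$. For distinct local minima $a_j,a_k$, let
$$W_{jk}=\inf\{|w|:\ a_j+we_i\text{ flows to }a_k\text{ for some }i\}\in(0,\infty].$$

**Assumption 3.1.** The function $F$ is coercive, $\liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0$, and all critical points are nondegenerate. Each $W_{jk}$ is unchanged when "flows to" is replaced by "reaches". The directed graph $\{(j,k):W_{jk}<\infty\}$ is strongly connected.

The last two conditions are automatic when $d=1$, since the points that reach a minimum then form the closure of its basin. They are also automatic when $F$ is separable and each $\sigma_i$ depends only on $x_i$.

Define
$$U_k=\min_{\mathcal T}\sum_{(j\to j')\in\mathcal T}\log W_{jj'},$$
where $\mathcal T$ ranges over spanning trees on the local minima with all edges directed toward $a_k$.

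**Theorem 3.3.** Let Assumption 3.1 hold and fix a small $\delta_0>0$. For MVN-Grad and AdaBelief, uniformly over horizons $H\ge e^{\ell^2/\gamma}$,
$$
\frac1H\sum_{t<H}\mathbb P\big(\|x_t-a_k\|\le\delta_0\big)=\eta^{(U_k-\min_jU_j)/\gamma+o(1)}.
$$

Consider a one-dimensional double well whose minima lie at distances $W_1<W_2$ from the barrier. The fraction of time spent at the first minimum is
$$\eta^{\,2\log(W_2/W_1)/\log(1/\beta_2)+o(1)}.$$
This tends to zero whatever the two loss values and noise levels are.

### 3.4 Fixed stabilizers and spike trains

A fixed stabilizer bounds $z_t$ as long as the gradients stay moderate. Heavy-tailed noise defeats it with runs of nearly equal spikes.

**Theorem 3.4.** Suppose $p(v)\asymp(1+|v|)^{-1-\alpha}$, and fix $\varepsilon>0$ and $\varepsilon_s\ge0$. Start MVN-Grad or AdaBelief at a nondegenerate local minimum, and let $D$ be any bounded open neighborhood of it. Then
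$$\frac{\log\tau_D}{\ell^2}\longrightarrow\frac{1+2\alpha}{\log(1/\beta_2)}\quad\text{in probability}.$$

**Comparison with LaProp.** Bounded increments give exponential trapping by a standard concentration argument. We record this as a baseline, together with a safeguard that leaves the mean flow of MVN-Grad unchanged.

**Proposition 3.5.** Start at a nondegenerate local minimum and let $D$ be any open neighborhood of it. For some $c>0$, the following hold with probability tending to one.

1. LaProp has $\tau_D\ge e^{c/\eta}$.
2. MVN-Grad with each $z_{t,i}$ clipped to $[-R',R']$, where $R'\to\infty$ and $\eta R'\to0$, has $\tau_D\ge e^{c/(\eta R')}$.

**Challenges in the analysis.** An escape consists of $\Theta(\ell)$ dependent steps, during which the iterate moves. Width appears only in the third term of its cost. We therefore need this cost to precision $o(\ell)$, uniformly in the optimizer state. The key is to measure each deviation *relative to the running mean*. These relative deviations have conditional densities with a sharp scale-free bound, which reduces the problem to the volume of an ellipsoid.

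## 4 Conclusion

Centering the normalizer creates an escape mechanism with a quasi-polynomial time scale and a preference for minima that are wide along the axes. The order of momentum and normalization does not affect either law.

The results are asymptotic. For $\beta_2$ near one the time scales far exceed any training run, and we make no empirical claim. Discrete minibatch noise, skewed noise, correlated coordinates, and Gaussian noise with a fixed stabilizer are not covered.

## Appendix A. Extended related work

**Metastability.** Exit laws for power-law and Weibull-type jumps are proved in [7, 11], and we follow their separation of large jumps from small ones. Zhou et al. [12] study Adam through a Lévy-driven SDE. The closest selection results are those of Wang, Oh and Rhee [9, 10], where width is the number of clipped jumps needed to escape. In all these works the jumps are an input, whereas here the algorithm creates them. The tree formula is the device of Freidlin and Wentzell [5].

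**Studentized tails.** The observation that extreme $t$-statistics come from nearly equal samples is classical; see Hotelling [13]. Log-squared small-ball asymptotics are known for geometrically weighted sums of independent variables [14, 15]. Our summands depend on one another, on the numerator and on the iterate.

**Optimizers.** The guarantees for variance normalization in [3, 4, 16] concern convergence, one-step variance and spikes. Jin, Liang and Zou [17] show that second-moment normalization lightens tails. Multiplicative noise is a different source of heavy tails in optimization [18]. Centered Adam [19] is AdaBelief with $\beta_1=\beta_2$ and a rescaled step size, so our theorems cover it.

## Appendix B. Theory

**Proof overview.** Section B.1 bounds the probability of a burst of large steps. Section B.2 shows that the iterates follow the flow between bursts. Section B.3 constructs bursts of matching probability. The theorems are then deduced for MVN-Grad, and Section B.8 treats AdaBelief.

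**Notation.** Let $\mathcal F_t$ be the history up to time $t$, trivial for $t\le0$. We drop the coordinate index when it is clear. Put $\zeta_t=g_t-m_{t-1}$. Then
$$
s_t=\lambda^2\sum_{k<t}\rho^{-2k}\zeta_{t-k}^2,\qquad g_t-m_{t-k-1}=\zeta_t+(1-\beta_1)\sum_{j=1}^k\zeta_{t-j}.\tag{1}
$$
Since $g_{t+1}-g_t=\zeta_{t+1}-\beta_1\zeta_t$ and $s_{t+1}\ge\beta_2s_t$,
$$|z_{t+1}|\le\rho|z_t|+(1+\rho)/\lambda.\tag{2}$$
We use the virtual iterate $\tilde x_t=x_t-\frac{\beta_1}{1-\beta_1}\eta u_t$ from [4]. It satisfies
$$\tilde x_t=\tilde x_{t-1}-\eta z_t,\qquad x_t=\beta_1x_{t-1}+(1-\beta_1)\tilde x_t.\tag{3}$$

Fix the scales
$$
N=\lceil1/\eta\rceil,\quad R=\eta^{-1}\ell^{-3},\quad K=\lfloor\gamma^{-1}\log(\eta^{-1}\ell^{-8})\rfloor,\quad J=\lceil2\ell^2\rceil,\quad q=e^{-\ell^2/(2\gamma)}.
$$
For fixed $w>0$, let $r_w=(1-1/\rho)w/\eta$ and $\Psi(w)=\Lambda(r_w)$. Theorem 3.2 says that $\log\tau_D=\Psi(W)+o_{\mathbb P}(\ell)$. Expanding the square gives
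$$\Lambda(r_we^y)=\Psi(w)+y\ell/\gamma+o(\ell)\qquad\text{for }|y|=O(\log\ell).\tag{4}$$

A step $(t,i)$ is *large* if $|z_{t,i}|>R$. Time $t$ is *calm* if no large step lies in $(t-\ell^2,t]$. A *burst* starts at $t$ if $t-1$ is calm and some $(t,i)$ is large. Its *length* is $\eta\sum|z_{t',i}|$, summed over the large steps with $t\le t'<t+K$ in that coordinate (the first such coordinate, if there are several).

### B.1 Upper bounds on bursts

Let $\omega_t=\zeta_t/m_{t-1}$, so that $g_t=m_{t-1}(1+\omega_t)$. If $p_x$ is the density of $g_t$ given $x_{t-1}=x$, then
$$\sup_y|y|\,p_x(y)=\sup_v|v+\partial_iF(x)/\sigma_i(x)|\,p(v)\le\vartheta e^{C\|\nabla F(x)\|}.$$
Hence, whatever the value of $m_{t-1}\neq0$, the conditional density of $\omega_t$ at $\omega$ is at most
$$\vartheta e^{C\|\nabla F(x_{t-1})\|}\big/|1+\omega|.\tag{5}$$

Let $V_n$ be the volume of the unit ball in $\mathbb R^n$, and put $Q_n(r)=V_n\rho^{n(n-1)/2}\big(\vartheta/(\lambda r)\big)^n$.

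**Lemma B.1.** Suppose $\theta:=\rho^n/((\rho-1)\lambda r)\le1/4$. If $|z_t|\ge r$, then $t>n$ and
$$|m_{t-k-1}|\ge|g_t|/2,\qquad|\omega_{t-k}|\le\min\{1/3,\ 2\rho^k/(\lambda r)\}\qquad(0\le k<n).\tag{6}$$
For every $\delta\ge0$,
$$
\mathbb P\Big(|z_t|\ge r,\ \max_{t-n\le j<t}\|\nabla F(x_j)\|\le\delta\ \Big|\ \mathcal F_{t-n}\Big)\le Q_n(r)\,e^{C(\delta+\theta)n}.
$$
If $n=\gamma^{-1}\log r+O(\log\log r)$, then $\log Q_n(r)=-\Lambda(r)+o(\log r)$.

*Proof.* If $|z_t|\ge r$, then $\sqrt{s_t}\le|g_t|/r$. By (1), for $k<\min(n,t)$ we have $|\zeta_{t-k}|\le\rho^k|g_t|/(\lambda r)$ and $|g_t-m_{t-k-1}|\le\theta|g_t|$. Since $m_0=0$, this forces $t>n$. It also gives
$$\sum_{k<n}\rho^{-2k}\omega_{t-k}^2\le\big(\lambda r(1-\theta)\big)^{-2},\qquad|\omega_{t-k}|\le\frac\theta{1-\theta},$$
and hence (6). Condition successively, use (5), and integrate over this ellipsoid. The result is $Q_n(r)e^{C\delta n}(1-2\theta)^{-n}$, which gives the probability bound.

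Put $A=\log(\kappa r\sqrt{\log r})$. Stirling's formula gives $\log V_n=\frac n2\log(2\pi e/n)+O(\log n)$, so
$$-\log Q_n(r)=nA-\frac{\gamma n^2}2+O(\log\log r)=\frac{A^2-(A-\gamma n)^2}{2\gamma}+O(\log\log r).$$
Finally, $A-\gamma n=O(\log\log r)$. ∎

Taking $n=3$, and then $n=\lfloor\gamma^{-1}\log(r/\log^2r)\rfloor$, we obtain uniformly in $t$
$$\mathbb P(|z_t|\ge r\mid\mathcal F_{t-3})\le Cr^{-3},\qquad\mathbb P(|z_t|\ge r)\le e^{-\Lambda(r)+(CG+o(1))\log r}.\tag{7}$$

**Lemma B.2.**

(a) Given $\mathcal F_{t-K}$, a step $(t,i)$ is large with probability at most $q^{1-o(1)}$. Two given steps that lie in different coordinates, or are at least $K$ apart, are both large with probability at most $q^{2-o(1)}$.

(b) Fix $w>0$ and $\delta\ge0$. Consider the event that a burst of length at least $w$ starts at $t$ and that $\|\nabla F(x_j)\|\le\delta$ for $t-K\le j<t$. Given $\mathcal F_{t-K}$, it has probability at most $e^{-\Psi(w)+(C\delta+o(1))\ell}$.

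The choice $\delta=G$ in (b) imposes no restriction on the iterates.

*Proof.* (a) By (6), a large step forces $|\omega_{t-k}|\le C\rho^k/R$ for all $k<K$. By (5), each of these constraints has probability at most $C\rho^k/R$, given the past and the other coordinates at that time. The product over $k$ is $q^{1-o(1)}$. For the two steps in question, the two families of constraints concern disjoint time–coordinate pairs, so the bounds multiply.

(b) Let $t+n$ be the last large step of the burst. Iterating (2), its length is at most $\eta(|z_t|+C)\rho^n/(1-1/\rho)$. Let $n_1=O(\log\ell)$ be the least integer with $r_w\rho^{-n_1}\le R$, and put $n'=\min(n,n_1)$. Since $|z_t|>R$, we get
$$|z_t|\ge(1-o(1))\,r_w\rho^{-n'}.$$
Applying (6) at time $t+n$ also gives $|\omega_{t+n-k}|\le\eta\ell^{O(1)}$ for $k<n'$. These $n'$ constraints concern times after $t$. By Lemma B.1 with $K$ terms and (5), the probability is at most
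$$\exp\big(-\Lambda(r_w\rho^{-n'})-n'\ell+(C\delta+o(1))\ell\big).$$
By (4) this is the claimed bound. Sum over $n<K$ and over coordinates. ∎

### B.2 Following the flow

**Lemma B.3.** Fix an integer $T\ge1$ and a tolerance $\delta>0$. There is $B=B(T)$ such that, uniformly in $t_0$, the window $I=[t_0,t_0+TN]$ has the following properties with probability at least $1-q^{2-o(1)}$.

- **(T1)** The large steps in $(t_0-2\ell^2,t_0+TN]$ lie in one coordinate and are less than $K$ apart.
- **(T2)** At calm times $t\in I$, $\|u_t\|_\infty\le2R$. In particular $\|x_t-\tilde x_t\|=O(\ell^{-3})$.
- **(T3)** At most $N/2$ times $t\in I$ have $\|m_t\|+\|s_t\|>B$.
- **(T4)** For $t\le t'$ in $I$,
$$\big\|\tilde x_{t'}-\varphi_{(t'-t)/N}(\tilde x_t)\big\|\le\delta+C_T\,\eta\sum_{(j,i)\text{ large},\ t<j\le t'}|z_{j,i}|.$$

We call such a window *typical*. It is *quiet* if, in addition, the range in (T1) contains no large step. A window is quiet with probability at least $1-q^{1-o(1)}$.

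*Proof.* **Step 1: Large steps.** Property (T1) follows from Lemma B.2(a) and a union bound. By (7), outside an event of probability $q^{4-o(1)}$ we have $\|z_t\|_\infty\le\eta^{-2}(1+(t_0-t)_+)$ for all $t\le t_0+TN$. At a calm time in $I$, the steps at least $\ell^2$ old then contribute $o(1)$ to $u_t$, and the others contribute at most $R$. This gives (T2).

**Step 2: Bounded state.** Fix $\beta\in(\max(\beta_1,\sqrt{\beta_2}),1)$. In each coordinate,
$$|m_t|+\sqrt{s_t}\le C\big(1+\sup_{k\ge0}\beta^k\|\xi_{t-k}\|\big).$$
Let $A_j$ count the $k\ge0$ with $\beta^k\|\xi_j\|>b$. The $A_j$ are i.i.d., with $\mathbb P(A_j>k)\le Cb^{-\alpha}\beta^{\alpha k}$. The number of $t\in I$ at which the supremum exceeds $b$ is at most
$$\sum_{j\in I}A_j+\sup_{k\ge1}(A_{t_0-k}-k)_+.$$
By Chernoff's bound, for every $\delta'>0$ there is $B'$ with the following property. With probability $1-e^{-cN}$, at most $\delta'N$ times in $I$ have $\|m_t\|+\|s_t\|>B'$. This includes (T3).

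**Step 3: Conditional drift.** Let $\hat z_t$ be $z_t$ with its large entries set to zero. We claim that there is $n\ge3$ such that, for small $\eta$,
$$\big\|\mathbb E[\hat z_{t+n}\mid\mathcal F_t]-h(x_t)\big\|\le\delta'\quad\text{whenever }\|m_t\|+\|s_t\|\le B',\ \|u_t\|_\infty\le2R.\tag{8}$$

First freeze $\mu=\partial_iF(x_t)$ and $\sigma=\sigma_i(x_t)$, and set $\varepsilon=0$. The initial state is forgotten geometrically, and adding a constant to $g$ and $m$ does not change $s$. So as $n\to\infty$, the frozen $z_{t+n}$ converges in law to $(\mu/\sigma+\xi^\circ)/\sqrt{s^\circ}$, uniformly over the bounded parameters and initial states.

The first bound in (7) applies to the frozen process and gives uniform integrability. Using it for two values of $\mu$ shows that $\chi<\infty$. Symmetry gives $\mathbb E[\xi^\circ/\sqrt{s^\circ}]=0$, so the frozen mean tends to $\chi\mu/\sigma$.

Now fix a large $n$ and let $\eta\to0$. Because $\eta R\to0$, the iterate moves by $o_{\mathbb P}(1)$ in $n$ steps. The frozen $s_{t+n}$ is at least $\lambda^2\zeta_{t+n}^2$, and $\zeta_{t+n}$ has a bounded density. Under the same noise, $\hat z_{t+n}$ and the frozen $z_{t+n}$ therefore differ by $o_{\mathbb P}(1)$, uniformly in the state. Uniform integrability gives (8).

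**Step 4: Concentration.** Freedman's inequality [20] concerns a martingale with increments bounded by $b$ and total conditional variance at most $V$. It bounds the probability of ever deviating by $y$ by $2\exp(-y^2/(2V+2by/3))$.

Along each residue class modulo $n$, the variables $\hat z_t-\mathbb E[\hat z_t\mid\mathcal F_{t-n}]$ are martingale differences. Their entries are bounded by $2R$ and have bounded conditional variance by (7). So all partial sums in $I$ are at most $\delta'N$, outside an event of probability $Ce^{-cN/R}\le Ce^{-c\ell^3}$.

By Steps 1 and 2, (8) and (T2) apply at all but $\delta'N+O(\ell^2)$ times. At the remaining times the conditional mean is bounded, by (7). Thus
$$\Big\|\sum_{t<j\le t'}\big(\hat z_j-h(\tilde x_{j-1})\big)\Big\|\le C_T\delta'N\qquad(t\le t'\text{ in }I).$$
Since $h$ is bounded and Lipschitz, (3) and Gronwall's inequality give (T4) for small $\delta'$. ∎

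### B.3 Constructing a burst

Call time $t$ *ready* if $\|m_t\|+\|s_t\|\le B$ and $\|u_t\|_\infty\le2R$.

**Lemma B.4.** Fix $B$, a coordinate $i$, a number $w\ne0$ and a small $\delta\ge0$. Suppose $t$ is ready and $\|\nabla F(x_t)\|\le\delta$. Given $\mathcal F_t$, the following hold together with probability at least $e^{-\Psi(|w|)-(C\delta+o(1))\ell}$, where $C$ does not depend on $B$ or $w$.

- At a deterministic time in $(t+K,\,t+J-\ell^2]$, coordinate $i$ has $|z|=(1+o(1))r_{|w|}$.
- Time $t+J$ is calm.
- Both $x_{t+J}$ and $\tilde x_{t+J}$ equal $x_t+we_i+o(1)$.

*Proof.* Choose $v_*>0$ with $v_*p(v_*)=\vartheta$, and put $M=\partial_iF(x_t)-\operatorname{sign}(w)\sigma_i(x_t)v_*$. Then $|M|\asymp1$, $Mw<0$, and $|M|p_{x_t}(M)\ge\vartheta e^{-C\delta}$. Let $n=\lceil6\gamma^{-1}\log\ell\rceil$ and $r=r_{|w|}\rho^{-n}\asymp\eta^{-1}\ell^{-6}$. We constrain coordinate $i$ in five consecutive phases.

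1. One step with $|\zeta|\ge\ell^{-2}$, after which $|m-M|\le1/\ell$.
2. $n$ steps with $\zeta\in[\ell^{-4},2\ell^{-4}]$.
3. $K$ steps, ending at a time $t_3$, with
$$\Big(\sum_{k<K}\rho^{-2k}\zeta_{t_3-k}^2\Big)^{1/2}\in\Big[1-\frac1\ell,\ 1\Big]\cdot\frac{|M|}{\lambda r}.$$
4. $n$ steps with $|\zeta|\le\eta/\ell$.
5. The remaining steps up to $t+J$, with $|\zeta|\ge|g|/\ell^3$.

In every other coordinate we require $|\zeta|\ge|g|/\ell^3$ throughout. This *side condition* gives $|z|\le\ell^3/\lambda$.

**Step 1: The path.** In phases 2–4 we have $g=M+O(1/\ell)$. Phases 1 and 2 have $|z|\le C\ell^4$ and end with $\sqrt s\asymp\ell^{-4}$. During phase 3, therefore, $\sqrt s\ge c\rho^{-K}\ell^{-4}\asymp\eta\ell^4$. No step in $(t,t_3]$ is large, and the iterate moves by $o(1)$ in that period.

By (1), $\sqrt{s_{t_3}}=(1+o(1))|M|/r$. Since $\varepsilon=o(\eta)$, phase 4 has
$$z_{t_3+k}=(1+o(1))\operatorname{sign}(M)\,r\rho^k\qquad(1\le k\le n).$$
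These steps move $\tilde x$ by $(w+o(1))e_i$, and all other steps move it by $o(1)$ in total. Phase 5 lasts more than $\ell^2$ steps. So $t+J$ is calm and $\eta u_{t+J}=o(1)$.

**Step 2: The probability.** By (5), each side condition fails with conditional probability $O(\ell^{-3})$. Coordinates are conditionally independent, so the side conditions cost a factor $1-o(1)$ in total.

Since $p$ is positive, $p_x$ is bounded below on bounded sets, uniformly in $x$. Phases 1 and 2 therefore cost $e^{-O(\log^2\ell)}$, and phase 4 costs $(c\eta/\ell)^n=e^{-n\ell-o(\ell)}$.

In phase 3, each conditional density is at least $\vartheta e^{-C\delta-o(1)}/|M|$, by continuity. The shell occupies a fraction $1-(1-1/\ell)^K\ge c$ of its ellipsoid. This phase thus has probability at least $Q_K(r)e^{-(C\delta+o(1))\ell}$. Multiply the bounds and use $\Lambda(r)+n\ell=\Psi(|w|)+o(\ell)$, which is (4). ∎

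### B.4 Proof of Theorem 3.1

Take $F\equiv0$, $\sigma\equiv1$ and $\varepsilon=0$. The law of $z_t$ does not depend on $\eta$ and converges to that of $z^\circ$. The upper bound is (7) with $G=0$.

The pair $(m_t,s_t)$ is tight and $\mathbb E|u_t|\le C$. So for large $B$ and small $\eta$, each time is ready with probability at least $1/2$. Lemma B.4 with $w=1$ gives $\mathbb P(|z^\circ|\ge(1-o(1))r_1)\ge e^{-\Lambda(r_1)-o(\ell)}$. As $\eta$ varies, $r_1$ takes every large value, and (4) absorbs the factor $1-o(1)$. ∎

### B.5 Proof of Theorem 3.2

**Step 1: Upper bound.** Choose $w,i$ with $x^\star+we_i\notin\overline D$ and $|w|$ close to $W$. Let $\delta$ be small, and let $Y$ count the ready times $t<\tau_D$ with $\|x_t-x^\star\|\le\delta$. After each such time, the event of Lemma B.4 implies an exit within $J$ steps. At most $J$ times satisfy $t<\tau_D\le t+J$, so
$$\mathbb EY\le J\,e^{\Psi(|w|)+(C\delta+o(1))\ell}.$$

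Choose $T$ so that $\varphi_t(\overline D)$ lies within $\delta/3$ of $x^\star$ for $t\ge T-1$, and use tolerance $\delta/3$. A quiet window that ends before $\tau_D$ contributes at least $N/2$ to $Y$. Cut $[0,H]$ into consecutive windows. By Markov's inequality, at least half of them are quiet with probability $1-o(1)$. Hence
$$\mathbb P(\tau_D>H)\le o(1)+8T\,\mathbb EY/H.$$
This tends to zero for $\log H=\Psi(|w|)+(C+1)\delta\ell$.

**Step 2: Lower bound.** Fix $0<w<W$ and let $X=\{x^\star+ve_i:|v|\le w,\ i\le d\}$. Choose $\delta$ so that the closed $2\delta$-neighborhood $X'$ of $X\cup\{x_0\}$ lies in $D$. The forward orbit of $X'$ has positive distance from $D^c$. Take a tolerance smaller than both $\delta/4$ and half this distance. Choose $T$ so that $\varphi_t(X')$ lies within $\delta/4$ of $x^\star$ for $t\ge T$.

Let $\log H=\Psi(w)-C'\delta\ell$, with $C'$ a large constant. By Lemmas B.2 and B.3, the following hold with probability $1-o(1)$.

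- All windows of length $3TN$ that start before $H$ are typical.
- No large step occurs before time $2TN$.
- Up to time $H$, every burst whose preceding $K$ iterates lie within $\delta$ of $x^\star$ has length less than $w$.

On this event, start at time $0$, or at the first calm time after a burst, and suppose $\tilde x\in X'$. Until the next burst, repeated use of (T2) and (T4) keeps $x$ in $D$. After $TN$ steps it also keeps both $x$ and $\tilde x$ within $\delta$ of $x^\star$.

The next burst is at least $2TN$ steps away, by (T1) or the second item. It therefore has length less than $w$, and it acts in one coordinate. Up to the following calm time, $\tilde x$ stays in the $2\delta$-neighborhood of one segment of $X$. That set is convex, so by (3) it also contains $x$. By induction, $\tau_D>H$.

In both steps, let $|w|\to W$ and $\delta\to0$, and apply (4). ∎

### B.6 Proof of Theorem 3.3

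Put $\pi(A)=H^{-1}\sum_{t<H}\mathbb P(\tilde x_t\in A)$. The *rate* of an event is its expected number of occurrences before $H$, divided by $H$. A quantity is *negligible* if it is $O(\eta^b)$ for every $b$.

Since $H\ge q^{-2}$, shifting the time range by $O(N)$ changes a rate by at most $q^{2-o(1)}$. The same bound holds for the rate of atypical windows, even if each is counted $O(N)$ times. Both errors are negligible multiples of $e^{-\Psi(1)}$, and we omit them below. There are finitely many critical points.

**Step 1: The mass away from critical points is negligible.** Let $Z$ be the set of points at distance more than $\delta$ from all critical points. On $Z$ we have $F-F\circ\varphi_1\ge\Delta$ for some $\Delta>0$. Let $\Phi=\phi\circ F$. Here $\phi'=0$ on intervals around the critical values, of total length at most $\Delta/4$, and $\phi'=1$ elsewhere. For sufficiently small $\delta_1$,
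$$\Phi(\varphi_1(x)+e)\le\Phi(x)-\tfrac\Delta2\mathbf 1_Z(x)\qquad(\|e\|\le\delta_1).$$
Indeed, very near a critical point both values of $F$ lie in one flat interval. Elsewhere the decrease of $F$ is bounded below, and $F$ is Lipschitz.

This bounds $\Phi(\tilde x_{t+N})-\Phi(\tilde x_t)$ on quiet windows. The same increment is always bounded in $L^2$, by (7). By Cauchy–Schwarz, the other windows contribute at most $q^{1/2-o(1)}$ to its expectation. Since $\Phi$ is bounded below, telescoping gives $\pi(Z)\le q^{1/2-o(1)}$.

Consequently, the mass $\pi_y$ of a small ball around a critical point $y$ does not depend on the radius, up to a negligible error. A quiet window with $T=1$ and small tolerance that starts close enough to $y$ contains at least $N/2$ ready times near $y$. So, for any fixed ball around $y$,
$$\text{the rate of ready times in the ball is at least }\pi_y/3-\text{negligible}.\tag{9}$$

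**Step 2: Forbidden passages need a long burst.** Let $X$ be compact, and let $y$ be a critical point that no point of $X$ reaches. We claim that there is $w_0>0$ with the following property. Whenever $\tilde x$ passes from within $w_0$ of $X$ to within $w_0$ of $y$, the passage meets a burst of length at least $w_0$ or an atypical window (with $T=1$ and tolerance $w_0$).

Otherwise, sample $\tilde x$ every $N$ steps. By (T1) and (T4), this gives a chain from $X$ to $y$ with errors $O(w_0)$. If this were possible for arbitrarily small $w_0$, an accumulation point of the starting points would reach $y$.

**Step 3: Saddles and maxima have negligible mass.** Let $y$ be a critical point that is not a minimum. Choose $v<F(y)$ so that $[v,F(y))$ contains no critical value, and put $X=\{F\le v\}$. Since $\varphi_1(X)\subset\{F<v\}$, no point of $X$ reaches $y$. Take $w_0$ from Step 2. By Lemma B.2(b), passages from $X$ to the $w_0$-ball around $y$ have rate at most $e^{-\Psi(w_0)+C\ell}$.

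The point $y$ is a hyperbolic equilibrium with an unstable direction. By the stable manifold theorem, the points whose orbits stay near $y$ lie on a $C^1$ manifold of positive codimension. Some $e_i$ is not tangent to it. For every small $w>0$, the orbit of $y+we_i$ therefore crosses a fixed annulus around $y$ and loses a fixed amount of $F$. It then converges to a critical point with value below $v$.

Apply Lemma B.4 at ready times close to $y$, followed by (T1) and (T4) with a suitable $T$. This produces a passage to $X$ within $TN$ steps. Each passage is counted at most $TN$ times. By (9), these passages have rate at least $(\pi_y/3-\text{negligible})\,e^{-\Psi(w)-C\ell}$.

The two kinds of passage alternate, so (4) gives
$$\pi_y\le\eta^{\log(w_0/w)/\gamma-C}+\text{negligible}.$$
Neither $C$ nor $w_0$ depends on $w$. Hence $\pi_y$ is negligible.

**Step 4: Balance across a cut.** Write $\pi_j=\pi_{a_j}$ and $b_{jk}=\eta^{\log(W_{jk})/\gamma}$, with $b_{jk}=0$ if $W_{jk}=\infty$. We claim that every nonempty proper set $S$ of minima satisfies
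$$\sum_{k\notin S,\,j\in S}\pi_kb_{kj}\le\eta^{-o(1)}\sum_{j\in S,\,k\notin S}\pi_jb_{jk}+\text{negligible}.\tag{10}$$

For $j\in S$, fix a finite $w_j<\min_{k\notin S}W_{jk}$. Let $X=\{a_j+ve_i:j\in S,\ |v|\le w_j,\ i\le d\}$. By Assumption 3.1, no point of $X$ reaches a minimum outside $S$. Take $w_0$ from Step 2 for all those minima, and take a small $\delta<w_0/2$. Label each time by the last minimum that $\tilde x$ came within $\delta$ of at a calm time.

*Label changes out of $S$.* Consider the last calm visit, to some $a_j$ with $j\in S$, before such a change. Suppose that no burst of length at least $w_j$ starts at the next step. Then $\tilde x$ is within $2\delta$ of $X$ at the next calm time. By Step 2, a later burst before the change has length at least $w_0$. It starts at distance more than $\delta$ from all minima.

In a typical window, $x$ and $\tilde x$ agree up to $o(1)$ and move by $o(1)$ during the $K$ steps before a burst. We can therefore apply Lemma B.2(b), conditionally on the position $K$ steps earlier. By Steps 1 and 3, the rate of label changes out of $S$ is at most
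$$\sum_{j\in S}\pi_j\,e^{-\Psi(w_j)+(C\delta+o(1))\ell}+\text{negligible}\cdot e^{-\Psi(1)}.$$

*Label changes into $S$.* Let $k\notin S$ and $j\in S$ have $W_{kj}<\infty$. Choose $a_k+we_i$ flowing to $a_j$, with $|w|$ close to $W_{kj}$, and shrink $\delta$ if necessary. Call a ready time $t$ with $\|x_t-a_k\|\le\delta/2$ a *success* if the event of Lemma B.4 occurs and $[t,t+2TN]$ is typical.

For suitable $T$ and tolerance, (T1) and (T4) show that a success has label $k$ at time $t$ and label $j$ at time $t+TN$. By (T1), two successes are either at most $J$ apart or more than $TN$ apart. By (9), the rate of label changes into $S$ is at least
$$\frac{\pi_k/3-\text{negligible}}{J+1}\,e^{-\Psi(|w|)-(C\delta+o(1))\ell}.$$

Changes into and out of $S$ alternate. Divide both bounds by $e^{-\Psi(1)}$ and use (4). Letting $w_j$ and $|w|$ approach their limits, and $\delta\to0$, proves (10).

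**Step 5: Solving the balance inequalities.** Let $\pi^*$ be the stationary law of the irreducible Markov chain with rates $b_{jk}$. The Markov chain tree theorem [5, Chapter 6] states that $\pi^*_k$ is proportional to the sum, over spanning trees directed toward $k$, of the product of the edge rates. Thus $\pi_k^*\asymp\eta^{(U_k-\min_jU_j)/\gamma}$.

Order the minima so that $f_k=\pi_k/\pi_k^*$ is nonincreasing, and apply (10) to $S=\{k+1,k+2,\dots\}$. Under $\pi^*$, the flows across this cut in the two directions are equal, and they are at least $\eta^C$. Hence $f_k\le\eta^{-o(1)}f_{k+1}+\text{negligible}$.

Steps 1 and 3 give $\sum_k\pi_k^*f_k=1-o(1)$. It follows that every $f_k$ equals $\eta^{o(1)}$. Finally, $x_t-\tilde x_t=o(1)$ outside an event of negligible probability. ∎

### B.7 Proofs of Theorem 3.4 and Proposition 3.5

**Step 1: Trapping.** Steps 2–4 of Lemma B.3 used (T1) and (T2) only to bound $u_t$. As long as all entries of the increments have been at most $R'$, where $\eta R'\to0$, the bound $\|u_t\|_\infty\le R'$ is automatic. In that case the iterates follow the mean flow on each window, with failure probability at most $Ce^{-cN/R'}$.

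Suppose the drift is Lipschitz and its $i$th entry has the sign of $\partial_iF$. A nondegenerate minimum is then asymptotically stable. Choose $T$ so that $\varphi_T$ maps a small ball around it well inside itself, and take a union bound over consecutive windows. With probability $1-o(1)$, no exit occurs before the earlier of $e^{c'/(\eta R')}$ and the first increment above $R'$.

**Step 2: Proposition 3.5.** For clipped MVN-Grad the drift is $h$, because $R'\to\infty$. This proves part 2.

For LaProp, take $R'=(1-\beta_2)^{-1/2}$ and use $v_t$ in place of $(m_t,s_t)$. The drift is $\mathcal H(\partial_iF/\sigma_i)$, where $\mathcal H(\nu)$ is the stationary mean of $g_t/\sqrt{v_t}$ for $g_t=\nu+\xi_t$. Given $v_{t-1}>0$, this ratio is odd and strictly increasing in $g_t$. So $\mathcal H(\nu)$ has the sign of $\nu$.

The derivative of the ratio in $\nu$ is at most $C/\sqrt{v_t}$ in absolute value. This has bounded mean, since $v_t\ge c(g_t^2+g_{t-1}^2)$ and $p$ is bounded. So $\mathcal H$ is Lipschitz, which proves part 1.

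**Step 3: Lower bound in Theorem 3.4.** Stabilizers only enlarge the denominator, so Lemma B.1 still holds. A large step now forces $|g_t|\ge\varepsilon R$. By (6), it also forces $|m_{t-k-1}|\ge\varepsilon R/2$ for $k<K$. For such $m$, the conditional density of $\omega$ on $[-1/3,1/3]$ is at most $CR^{-\alpha}$. A step is therefore large with probability at most
$$\prod_{k<K}C\rho^kR^{-1-\alpha}=q^{1+2\alpha-o(1)}.$$
The drift is now $\partial_iF\cdot\mathbb E\big(\sqrt{\sigma_i^2s^\circ+\varepsilon_s/(1-\beta_2)}+\varepsilon\big)^{-1}$. Step 1 with $R'=R$ gives the lower bound.

**Step 4: Upper bound in Theorem 3.4.** Let $M=\ell/\eta$ and $n=\lceil\gamma^{-1}\log M\rceil$. Start from any time with $\|m_t\|+\|s_t\|\le B$. In the first coordinate, require one step that puts $m$ in $[M,2M]$. Then require $n$ steps, the $k$th of which has $|\zeta|\le\frac{\rho-1}2M\rho^{-k}$.

All these gradients are of order $M$, where the density is at least $cM^{-1-\alpha}$. The probability is at least
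$$cM^{-\alpha}\prod_{k=1}^ncM^{-\alpha}\rho^{-k}=q^{1+2\alpha+o(1)}.$$
At the end $s\le Cn$ and $g\ge M/2$, so $\eta|z|\ge c\sqrt\ell\to\infty$. By (3), one of the last three iterates lies outside $D$.

As in Section B.5, the expected number of eligible starting times before $\tau_D$ is at most $q^{-1-2\alpha-o(1)}$. By Step 2 of Lemma B.3, a fixed fraction of all times is eligible with probability $1-o(1)$. Markov's inequality gives the upper bound. ∎

### B.8 AdaBelief

Set $\tilde x_t=x_t$, and keep $z_t$ and $u_t$ as auxiliary variables. The increment direction is now $m_t/(\sqrt{s_t}+\varepsilon)$. In each coordinate it differs from $z_t$ by at most $|g_t-m_t|/\sqrt{s_t}\le(1-\beta_2)^{-1/2}$.

Section B.1 is unchanged. Over any $O(\ell^2)$ steps, the displacement differs from $-\eta\sum z_t$ by $o(1)$, so Lemma B.4 and all statements about the effect of a burst remain valid. In Lemma B.3, let $\hat z_t$ be the new increment direction, set to zero at large steps. Its frozen limit is $(\mu/\sigma+m^\circ)/\sqrt{s^\circ}$, which has the same mean by symmetry. The same holds with stabilizers. Sections B.5–B.7 then apply as written. ∎
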